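# STABILITY IN MULTISTAGE STOCHASTIC PROGRAMMING WITH RECOURSE. GÂTEAUX DIFFERENTIALS OF OPTIMAL POLICIES

Claude

*Autonomous unpublished manuscript*

Dupačová's formula for the Gâteaux differential of an optimal solution under contamination is extended to programs with any finite number of stages and general distributions. The decisions are bounded, the data are Lipschitz, and the uncontaminated program satisfies uniform second order conditions. The contaminating distribution must give integrable Lipschitz constants and directionally differentiable conditional costs; it may be singular or have an unbounded likelihood ratio. Cluster points of the difference quotients of optimal policies are shown to solve a recursion of finite-dimensional programs. If these have unique solutions, the differential exists in $L^1$. The assumptions are verified for classes of polyhedral, smooth nonconvex and simple recourse programs. Examples show that $L^1$ cannot be replaced by $L^r$ with $r>1$, that the differential need not be the integral of the influence curve, and that uniformity cannot be omitted.

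*Key words:* Multistage Stochastic Programming, Stability, Contamination, Gâteaux Differential, Influence Curve, Simple Recourse Problem.

The subject of this paper is the program

$$\text{minimize } E_F\sum_{k=0}^T\varphi_k(x^k;z^{k+1})\quad\text{over Borel policies } x_k=x_k(z^k)\in\mathcal X_k(x^{k-1};z^k). \tag{1}$$

Here $F$ is the distribution of a random vector $z=(z_1,\dots,z_{T+1})$, $z^k=(z_1,\dots,z_k)$ and $x^k=(x_0,\dots,x_k)$. The symbols $z^0$ and $x^{-1}$ are void, so $x_0$ is nonrandom. For $T=0$, (1) is the usual two-stage program with recourse. Dependence on $z$ will mostly be suppressed.

The following assumptions hold throughout. Bounded open convex sets $D_k$ in Euclidean spaces are given, $D^k=D_0\times\dots\times D_k$, and $M\ge\operatorname{diam}D^T$ is a constant. For $x\in D^{k-1}$, the set $\mathcal X_k(x;z^k)\subset D_k$ is nonempty and compact, measurable in $z^k$, and $M$-Lipschitz in $x$ in the Hausdorff distance. The costs $\varphi_k$ are Borel in $z$ and Lipschitz on $D^k$ with a Borel modulus $\kappa(z)$. We subtract from $\varphi_k$ its value at a fixed point of $D^k$, so that $|\varphi_k|\le M\kappa$. A distribution is *admissible* if it integrates $\kappa$, and $F$ is admissible.

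For an admissible $H$ put $v^H_{T+1}=0$ and

$$c_k^H=E_H\{\varphi_k\mid z^k\},\qquad f_k^H=c_k^H+E_H\{v^H_{k+1}\mid z^k\},\qquad v_k^H(x)=\min_{y\in\mathcal X_k(x)}f_k^H(x,y). \tag{2}$$

Conditional expectations are integrals with respect to regular conditional distributions. Minimization over $\mathcal X_k(x)$ multiplies a Lipschitz constant by at most $1+M$, so these functions are Lipschitz with integrable constants. The expected cost of a policy equals $v_0^H+\sum_kE_H\{f_k^H(x^k)-v_k^H(x^{k-1})\}$. By measurable selection, optimal policies $x(H)$ therefore exist, and they are the policies that attain the minima in (2) $H$-almost surely. For $H=F$ we omit the superscript and fix an optimal policy $\bar x$.

Let $G$ be another admissible distribution and $F_t=(1-t)F+tG$. We look for the Gâteaux differential

$$dx(F;G-F)=\lim_{t\downarrow0}\frac{x(F_t)-\bar x}{t}. \tag{3}$$

For $T=0$, Dupačová [6, Theorems 1 and 4] computed (3) under linear independence and second order conditions, with both expected costs twice continuously differentiable. The two-stage theory was developed further by Shapiro [15] and, for solution sets, by Dentcheva and Römisch [5]. General perturbation theorems based on second order epi-derivatives can be found in [2, 3, 14].

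For more stages, contamination has been studied on finite scenario trees, mainly through the optimal value [7, 8]. For general distributions there are first order expansions of optimal values [1, 12] and estimates of distances between optimal solution sets [16]. I know of no earlier theorem giving (3) for $T\ge1$ and general $F$ and $G$.

Although the objective is still linear in $t$, two obstacles arise when $T\ge1$. The distribution $F$ does not determine the policy on histories that only $G$ can produce. Moreover, the conditional weight of $G$ can be close to one on some histories, however small $t$ is. Perturbation theory in $L^2(F)$, where the objective grows quadratically, does not overcome this: in Example 1 below the differential lies outside $L^2(F)$.

Our approach is to show that minimization at one stage turns a perturbation with a small Lipschitz constant into another such perturbation. This permits a passage to the limit stage by stage. All second order assumptions concern $F$ only. They are expressed through the *regret*

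$$e_k(x,y)=f_k(x,y)-v_k(x)\ \text{ for } y\in\mathcal X_k(x),\qquad e_k(x,y)=+\infty\ \text{ otherwise},$$

a familiar tool in controlled Markov chains (cf. [13]).

Let $H$ be a positive multiple of an admissible distribution; the multiple has no effect on (2). Let $p$ and $\tilde p$ be the densities of $F$ and $H$ with respect to a probability measure $\mu$. Write $E_k=E_\mu\{\cdot\mid z^k\}$ and put

$$p_k=E_kp,\qquad \tilde p_k=E_k\tilde p,\qquad n_k=E_k\{\kappa|\tilde p-p|\},$$

$$r_k=\tilde p_kf_k^H-p_kf_k,\qquad R_k=\tilde p_kv_k^H-p_kv_k .$$

A product with a vanishing density is zero. Bayes' rule gives $R_{T+1}=0$ and

$$r_k=E_k\{(\tilde p-p)\varphi_k+R_{k+1}\}, \tag{4}$$

$$R_k(x)=\min_{y\in\mathcal X_k(x)}\{p_ke_k(x,y)+r_k(x,y)\}\quad\text{on }\{p_k>0\}. \tag{5}$$

An $H$-optimal policy attains the minimum in (5) $F$-almost surely. This is also true where $\tilde p_k=0$, since every feasible $y$ attains it there.

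**Lemma.** *Let there be constants $\alpha,\delta,L>0$ such that $F$-almost surely, for $0\le k\le T$ and all $x,x'\in D^{k-1}$ at distance less than $\delta$ from $\bar x^{k-1}$:*

(i) *$c_k$ is $M$-Lipschitz on $D^k$.*

(ii) *There is a point $y_k(x)$ with $e_k(x,y)\ge\alpha^2|y-y_k(x)|^2$ for all $y$.*

(iii) *For every $y$ with $e_k(x,y)\le\delta^2$ there is $y'$ with*

$$|y'-y|\le L|x'-x|,\qquad \sqrt{e_k(x',y')}\le\sqrt{e_k(x,y)}+L|x'-x|.$$

*Then there are positive constants $K,\delta_0,\dots,\delta_T$, depending only on $T,M,L,\alpha,\delta$, such that $\mu$-almost everywhere on $\{p_k>0\}$:*

(a) *On $\mathcal O_k=\{w\in D^k:|w-\bar x^k|<\delta_k\}$, the functions $r_k$ and $R_{k+1}$ are Lipschitz with constants $Kn_k$ and $Kn_{k+1}$, respectively.*

(b) *For every $x\in D^{k-1}$, every minimizer $y$ in (5) satisfies*

$$|y-\bar x_k|\le K\bigl(|x-\bar x^{k-1}|+n_k/p_k\bigr).$$

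**Proof.** By (ii), $y_k(x)$ is the unique minimizer in (2) for $F$, and $y_k(\bar x^{k-1})=\bar x_k$. Applying (iii) to $y=y_k(x)$ and then (ii), we see that $y_k$ is Lipschitz with constant $L_1=L+L/\alpha$. Put $\delta_T=\delta$ and $\delta_{k-1}=\delta_k/(2+2L_1)$. The set $\mathcal O_{-1}$ consists of the void point.

By (i), the functions $E_k\{p\varphi_k\}$ and $E_k\{\tilde p\varphi_k\}$ have Lipschitz constant at most $Mp_k+n_k$. Their difference is at most $Mn_k$ in absolute value. Since $(p_k)$ and $(n_k)$ are martingales, backward induction gives a constant $K_*$ such that

$$|r_k|\le K_*n_k,\qquad |R_k|\le K_*n_k,\qquad \operatorname{Lip}R_k\le K_*(p_k+n_k) \tag{6}$$

on the whole domains. We must remove $p_k$ from the last bound.

Suppose that (a) holds for $R_{k+1}$, as it does for $k=T$. By (4), on $\{p_k>0\}$ the function $r_k$ is $K'n_k$-Lipschitz on $\mathcal O_k$ for a constant $K'$. Put $\varepsilon=\min\{\delta,\alpha\delta_k/4\}$.

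If $2K_*n_k\ge\varepsilon^2p_k$, which includes the case $p_k=0$, the required bound for $R_k$ follows from (6).

Let now $2K_*n_k<\varepsilon^2p_k$. Take $x\in\mathcal O_{k-1}$ and a minimizer $y$ in (5). Comparison with $y_k(x)$ gives

$$p_ke_k(x,y)\le r_k(x,y_k(x))-r_k(x,y). \tag{7}$$

By (6), $e_k(x,y)<\varepsilon^2$, and hence $|y-y_k(x)|\le\delta_k/4$. The point $(x,y_k(x))$ is at distance less than $\delta_k/2$ from $\bar x^k$, so $(x,y)$ is at distance less than $3\delta_k/4$. We can therefore bound (7) by the Lipschitz constant of $r_k$, as in [2, Proposition 4.32]. Together with (ii) this gives

$$\alpha|y-y_k(x)|\le\sqrt{e_k(x,y)}\le\frac{K'n_k}{\alpha p_k}. \tag{8}$$

Let $x'\in\mathcal O_{k-1}$ with $d=|x'-x|\le\delta_k/(4+4L)$, and take $y'$ from (iii). Then $(x',y')\in\mathcal O_k$, and by (5) and (8),

$$\begin{aligned}R_k(x')-R_k(x)&\le p_k\bigl(2Ld\sqrt{e_k(x,y)}+L^2d^2\bigr)+K'n_k(1+L)d\\&\le K'n_k(2L/\alpha+1+L)\,d+p_kL^2d^2.\end{aligned}$$

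Divide any segment in the convex set $\mathcal O_{k-1}$ into $N$ equal parts, add these inequalities and let $N\to\infty$. The quadratic terms disappear, which completes the induction for (a).

If $2K_*n_k<\varepsilon^2p_k$ and $x\in\mathcal O_{k-1}$, assertion (b) follows from (8) and the Lipschitz continuity of $y_k$. Otherwise $|x-\bar x^{k-1}|+n_k/p_k$ is bounded below by a positive constant, while $|y-\bar x_k|\le M$. ∎

**Remark 1.** Condition (iii) holds trivially for $k=0$. For the later stages it will be derived from linearity of the constraints in Theorem 2 and from linear independence in Theorem 3.

For contamination take $\mu=(F+G)/2$, $\gamma=dG/d\mu$ and $\gamma_k=E_k\gamma$. Define

$$\tau=\min\{k\le T:p_k=0\},$$

with $\tau=T+1$ if there is no such $k$. Thus $\tau\ge1$ is the first stage at which the observations exclude $F$. Almost everywhere, $p_k>0$ exactly when $k<\tau$. On this event $\bar x^k$, $y_k$ and $e_k$ are determined $G$-almost surely as well. A prime will denote a one-sided directional derivative.

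**Theorem 1.** *Assume (i)–(iii) of the Lemma and:*

(iv) *$F$-almost surely, for every $k$ and $h$, the functions $\eta\mapsto s^{-2}e_k(\bar x^k+s(h,\eta))$ epi-converge as $s\downarrow0$ to a function $q_k(h,\cdot)$.*

(v) *$G$ is admissible and, $G$-almost surely, $c_k^G$ is directionally differentiable at $\bar x^k$ for $k<\tau$, and $v_\tau^G$ is directionally differentiable at $\bar x^{\tau-1}$.*

*Then:* (a) *With a constant $K_1$ depending only on $T,M,L,\alpha,\delta$, every optimal policy for every admissible distribution $H$ satisfies*

$$E_F|x(H)-\bar x|\le K_1\int\kappa\,d|H-F|.$$

*This assertion needs only (i)–(iii).*

(b) *The following recursion, started with $\Psi_{T+1}=0$, is well defined, and its minima are finite and attained. On $\{k<\tau\}$,*

$$\psi_k(\omega)=\gamma_k\,(c_k^G)'(\bar x^k;\omega)+E_k\Psi_{k+1}(\omega), \tag{9}$$

$$m_k(h)=\min_\eta\{p_kq_k(h,\eta)+\psi_k(h,\eta)\},\qquad\Psi_k(h)=m_k(h)-m_k(0), \tag{10}$$

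*and on $\{k=\tau\}$,*

$$\Psi_k(h)=\gamma_k\,(v_k^G)'(\bar x^{k-1};h). \tag{11}$$

*Let $t_\nu\downarrow0$ and let $x(F_{t_\nu})$ be any optimal policies. Then $F$-almost surely the quotients $(x(F_{t_\nu})-\bar x)/t_\nu$ are bounded, and each cluster point $(h_0,\dots,h_T)$ satisfies*

$$h_k\in\operatorname*{argmin}_\eta\{p_kq_k(h^{k-1},\eta)+\psi_k(h^{k-1},\eta)\},\qquad0\le k\le T. \tag{12}$$

*If (12) almost surely has only one solution, the differential (3) exists as a limit in $L^1(F)$ and equals this solution.*

(c) *The solution of (12) is unique in each of the following cases.*

(c1) *The functions $\varphi_k$ and the graphs of $\mathcal X_k$ are convex in the decisions, and $c_k(x,y)-\alpha^2|y|^2$ is convex in $y$. In this case (ii) is automatic, and (v) holds for every admissible $G$.*

(c2) *Each $q_k$ is convex, and strictly convex in $\eta$ on its effective domain, and the directional derivatives in (v) are convex functions of the direction.*

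**Proof.** (a) Applying part (b) of the Lemma for $k=0,\dots,T$ in turn, we get

$$|x(H)-\bar x|\le\text{const}\cdot\sum_{k=0}^Tn_k/p_k\qquad F\text{-almost surely}. \tag{13}$$

It remains to note that $E_F\{n_k/p_k\}\le E_\mu n_k=\int\kappa\,d|H-F|$.

(b) Put $s=t/(1-t)$ and $H=F+sG$, which is a multiple of $F_t$. Then $n_k=sN_k$, where $N_k=E_k\{\kappa\gamma\}$. The functions $r_k$ and $R_k$ depend continuously on $s$, so the Lemma holds for all $s>0$ outside a single null set. Define

$$\psi_{k,s}(\omega)=\frac{r_k(\bar x^k+s\omega)-r_k(\bar x^k)}{s^2},\qquad\Psi_{k,s}(h)=\frac{R_k(\bar x^{k-1}+sh)-R_k(\bar x^{k-1})}{s^2}$$

on $\{k<\tau\}$ and $\{k\le\tau\}$, respectively. These functions vanish at the origin. By the Lemma, on any bounded set they are $KN_k$-Lipschitz for small $s$. Their pointwise convergence is therefore locally uniform. We prove by backward induction that they converge to $\psi_k$ and $\Psi_k$.

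Suppose that $\Psi_{k+1,s}\to\Psi_{k+1}$ almost everywhere on $\{k<\tau\}$, which is trivial for $k=T$. As soon as $\bar x^k+s\omega\in\mathcal O_k$, we have $|\Psi_{k+1,s}(\omega)|\le KN_{k+1}|\omega|$. This condition on $s$ depends on $z$ only through $z^k$. Thus (4), (v) and dominated convergence under the conditional distribution give $\psi_{k,s}\to\psi_k$.

On $\{k=\tau\}$ the conditional distributions of $H$ and $G$ given $z^k$ coincide. Hence $R_k=s\gamma_kv_k^G$, and $\Psi_{k,s}$ converges to (11) by (v).

Now fix a history $z^k$ with $p_k>0$ outside the exceptional null set. Take arbitrary sequences $s_\nu\downarrow0$ and $h_\nu\to h$, and write $q_{k,\nu}(\omega)=s_\nu^{-2}e_k(\bar x^k+s_\nu\omega)$. By (iii), a sequence $\eta_\nu$ with $q_{k,\nu}(h,\eta_\nu)$ bounded can, for large $\nu$, be replaced by $\eta_\nu'$ such that

$$|\eta'_\nu-\eta_\nu|\le L|h_\nu-h|,\qquad\sqrt{q_{k,\nu}(h_\nu,\eta'_\nu)}\le\sqrt{q_{k,\nu}(h,\eta_\nu)}+L|h_\nu-h|.$$

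The same holds with $h$ and $h_\nu$ interchanged. So $q_{k,\nu}(h_\nu,\cdot)$ has the same epi-limit as $q_{k,\nu}(h,\cdot)$, and

$$\theta_\nu=p_kq_{k,\nu}(h_\nu,\cdot)+\psi_{k,s_\nu}(h_\nu,\cdot)\quad\text{epi-converges to}\quad\theta=p_kq_k(h,\cdot)+\psi_k(h,\cdot).$$

Here $\theta_\nu=+\infty$ at infeasible points.

The minimizers of $\theta_\nu$ are bounded by part (b) of the Lemma, so the minimal values are bounded below. They are bounded above because $q_{k,\nu}(h_\nu,\cdot)$ vanishes at a point of norm at most $L_1|h_\nu|$. For an epi-convergent sequence with bounded minimizers, the minimal values converge and cluster points of minimizers minimize the limit [14, Theorem 7.31]. Thus $m_k(h)$ is finite and attained, and by (5),

$$s_\nu^{-2}\{R_k(\bar x^{k-1}+s_\nu h_\nu)-r_k(\bar x^k)\}=\min\theta_\nu\to m_k(h).$$

Subtracting the same relation for $h_\nu=h=0$ gives $\Psi_{k,s}\to\Psi_k$. The induction is complete.

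By (13), the quotients $(x(F_{t_\nu})-\bar x)/s_\nu$ are dominated by a multiple of $\sum_kN_k/p_k\in L^1(F)$. Fix $z$ and a convergent subsequence. Let $h_\nu$ consist of the components $0,\dots,k-1$ of the quotient. Its component $k$ then minimizes $\theta_\nu$, so the limit satisfies (12). Since $s_\nu/t_\nu\to1$, division by $t_\nu$ gives the same cluster points. If (12) has only one solution, we obtain almost sure convergence along every sequence $t_\nu\downarrow0$, and dominated convergence gives the limit in $L^1(F)$.

(c) In case (c1), all functions in (2) are finite and convex on open sets, which gives (v). The function $f_k(x,y)-\alpha^2|y|^2$ is convex in $y$, which gives (ii). Further,

$$\tilde p_kf_k^H=p_kc_k+E_k\{s\gamma\varphi_k+\tilde p_{k+1}v_{k+1}^H\},$$

and the last term is convex. On its convex domain, $\theta_\nu(\eta)$ differs by a constant from $s_\nu^{-2}\tilde p_kf_k^H(\bar x^k+s_\nu(h_\nu,\eta))$. Hence $\theta_\nu(\eta)-p_k\alpha^2|\eta|^2$ is convex. This property passes to the epi-limit, so $\theta$ has only one minimizer.

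In case (c2), backward induction in (9)–(11) shows that $\psi_k$ and $\Psi_k$ are convex. The function minimized in (10) is therefore strictly convex. ∎

The subtraction of $m_k(0)$ in (10) is essential, because $m_k(0)$ need not be integrable; see Example 1.

We turn to the verification of (iii) and (iv). Call a random function $f$ *regular at* $\bar x^k$ if the following holds $F$-almost surely. On a ball of nonrandom radius about $\bar x^k$, contained in $D^k$, its gradient is bounded and Lipschitz with nonrandom constants. In addition, the *second order term*

$$Q(\omega)=\lim_{s\downarrow0}s^{-2}\{f(\bar x^k+s\omega)-f(\bar x^k)-s\nabla f(\bar x^k)\cdot\omega\}$$

exists for all $\omega$. It need not be a quadratic form. The quotients are equi-Lipschitz on bounded sets, so they converge locally uniformly. Regularity is preserved by sums and, by dominated convergence, by $E_F\{\cdot\mid z^k\}$.

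For polyhedral constraints, neither nondegeneracy nor strict complementarity is required.

**Theorem 2.** *Let (i) and (ii) hold, and let*

$$\mathcal X_k(x)=\{y:W_ky\le b_k+B_kx\}$$

*with $W_k$ nonrandom and $\|B_k\|\le M$. Assume either that each $f_k$ is regular at $\bar x^k$, or that all $B_k=0$ and each $c_k$ is regular at $\bar x^k$.*

*Then each $f_k$ is regular, (iii) holds for some $L$ after decreasing $\delta$, and (iv) holds with*

$$q_k(h,\eta)=\begin{cases}Q_k(h,\eta)-\pi_k(h),&\eta\in\mathcal C_k(h),\\+\infty,&\text{otherwise},\end{cases}\qquad\pi_k(h)=\min_{\eta\in\mathcal C_k(h)}Q_k(h,\eta). \tag{14}$$

*Here $Q_k$ is the second order term of $f_k$. The set $\mathcal C_k(h)$ consists of the minimizers of $\nabla f_k(\bar x^k)\cdot(h,\eta)$ subject to those rows of $W_k\eta\le B_kh$ which are active at $\bar x^k$.*

**Proof.** Fix a stage at which $f_k$ is regular. Let $|x-\bar x^{k-1}|<\delta$ and $e_k(x,y)\le\delta^2$. Choose $\hat y\in\mathcal X_k(\bar x^{k-1})$ with $|\hat y-y|\le M\delta$. By (i), $f_k$ and $v_k$ have nonrandom Lipschitz constants, so $e_k(\bar x^{k-1},\hat y)=O(\delta)$. By (ii),

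$$|y-\bar x_k|=O(\sqrt\delta)\quad\text{uniformly in }z. \tag{15}$$

For small $\delta$, all points used below therefore lie in the ball on which $\nabla f_k$ is Lipschitz.

Let $x,x',y$ be as in (iii), $d=|x'-x|$ and $y^*=y_k(x')$. We use an exchange argument of the kind known from proximity theorems for linear and integer programs [4]. The system

$$W_k(y+\xi)\le b_k+B_kx',\qquad W_k(y^*-\xi)\le b_k+B_kx$$

is solved by $\xi=y^*-y$, and $\xi=0$ violates it by $O(d)$. By Hoffman's theorem [9], the distance to the solution set of a solvable linear system is at most the violation times a constant depending only on the matrix. Thus there is a solution with $|\xi|=O(d)$.

Put $y'=y+\xi$ and $\phi(w)=f_k(w)-f_k(w-(x'-x,\xi))$. Then $|\nabla\phi|\le K_2d$ for a constant $K_2$. Since $v_k(x)\le f_k(x,y^*-\xi)$,

$$e_k(x',y')-e_k(x,y)\le\phi(x',y')-\phi(x',y^*)\le K_2d\,|y'-y^*|\le\frac{K_2d}{\alpha}\sqrt{e_k(x',y')}. \tag{16}$$

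It follows that $\sqrt{e_k(x',y')}\le\sqrt{e_k(x,y)}+K_2d/\alpha$. This proves (iii), and in particular $y_k$ is Lipschitz.

Fix $h$. The linear program defining $\mathcal C_k(h)$ is feasible, since for small $s$ it admits

$$\eta_s=(y_k(\bar x^{k-1}+sh)-\bar x_k)/s .$$

Its objective does not decrease along recession directions, by optimality of $\bar x_k$. So it attains a minimal value $\ell(h)$. Consider

$$\Theta_s(\eta)=s^{-2}\{f_k(\bar x^k+s(h,\eta))-f_k(\bar x^k)-s\ell(h)\},$$

extended by $+\infty$ at infeasible points. On a bounded set and for small $s$, only the active rows matter, and at feasible points

$$\Theta_s(\eta)=s^{-1}\{\nabla f_k(\bar x^k)\cdot(h,\eta)-\ell(h)\}+Q_k(h,\eta)+o(1)$$

uniformly. The expression in braces is nonnegative and vanishes exactly on $\mathcal C_k(h)$. Hence $\Theta_s$ epi-converges to $Q_k(h,\cdot)$ restricted to $\mathcal C_k(h)$. Its minimizers $\eta_s$ are bounded, so $\min\Theta_s\to\pi_k(h)$. The function in (iv) is $\Theta_s-\min\Theta_s$, which proves (14). We have also obtained

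$$v_k(\bar x^{k-1}+sh)=v_k(\bar x^{k-1})+s\ell(h)+s^2\pi_k(h)+o(s^2). \tag{17}$$

Finally, let $B_k=0$. The difference $v_k(x')-v_k(x)$ lies between the values of $f_k(x',y)-f_k(x,y)$ at $y=y_k(x')$ and $y=y_k(x)$. Therefore $\nabla v_k(x)=\nabla_xf_k(x,y_k(x))$. Together with (17), this shows that $v_k$ is regular at $\bar x^{k-1}$ with second order term $\pi_k$. Under the second alternative, regularity of all $f_k$ now follows by backward induction from $f_T=c_T$. ∎

For nonlinear constraints we obtain the counterpart of the explicit formula in [6]. For $x_0$ near $\bar x_0$, put $X_0=x_0$ and $X_k=y_k(X^{k-1})$ for $1\le k<\tau$, and define

$$\hat f(x_0;G)=E_G\Bigl\{\sum_{k<\tau}c_k^G(X^k)+v_\tau^G(X^{\tau-1})\Bigr\}. \tag{18}$$

This is the expected cost under $G$ of acting optimally for $F$ until the observations exclude $F$, and optimally for $G$ afterwards.

**Theorem 3.** *Let (i) and (ii) hold. Assume that $F$-almost surely, for every $k$, the ball of radius $\delta$ about $\bar x^k$ lies in $D^k$, and that on this ball:*

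(vi) *The graph of $\mathcal X_k$ is described by finitely many relations $g_i(x,y)\le0$ or $g_i(x,y)=0$. The list of relations may depend on $k$ and $z^k$.*

(vii) *The functions $c_k$ and $g_i$ are twice continuously differentiable, with first and second derivatives bounded by $M$, and $|\sum_i\lambda_i\nabla_yg_i(\bar x^k)|\ge|\lambda|/M$ for all $\lambda$.*

*Then:* (a) *Each $f_k$ is regular, (iii) holds for some $L$ after decreasing $\delta$, and (iv) holds with $q_k$ of the form (14). If $u_i$ are the Kuhn–Tucker multipliers at $\bar x_k$ for the minimization in (2), then, with $\pi_{T+1}=0$,*

$$Q_k(\omega)=\tfrac12\omega^\top\nabla^2\Bigl(c_k+\sum_iu_ig_i\Bigr)(\bar x^k)\,\omega+E_F\{\pi_{k+1}(\omega)\mid z^k\}. \tag{19}$$

*The set $\mathcal C_k(h)$ is given by $\nabla g_i(\bar x^k)\cdot(h,\eta)=0$ for equations and for inequalities with $u_i>0$, and by $\nabla g_i(\bar x^k)\cdot(h,\eta)\le0$ for the other active inequalities.*

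(b) *Assume further that strict complementarity holds almost surely at the stages $k\ge1$, and that (v) holds with differentiability in place of directional differentiability. Then $Q_0(\eta)=\frac12\eta^\top C\eta$ for a symmetric matrix $C$. If $C$ is positive definite on the subspace defined by the equations of $\mathcal C_0$, then (3) exists in $L^1(F)$, and $dx_0(F;G-F)$ is the unique solution of*

$$\text{minimize }\ \tfrac12\eta^\top C\eta+\nabla\hat f(\bar x_0;G)\cdot\eta\quad\text{subject to }\eta\in\mathcal C_0. \tag{20}$$

*If strict complementarity also holds for $k=0$ and $C$ is nonsingular, then*

$$dx_0(F;G-F)=-[I-C^{-1}P(P^\top C^{-1}P)^{-1}P^\top]C^{-1}\nabla\hat f(\bar x_0;G), \tag{21}$$

*where the columns of $P$ are the gradients of the constraints active at $\bar x_0$.*

**Proof.** (a) Suppose that $v_{k+1}$ is regular with second order term $\pi_{k+1}$, as it is for $k=T$. Then $f_k$ is regular. Let the columns of $N$ form an orthonormal basis of the kernel of $\nabla_yg(\bar x^k)$, and introduce the coordinates

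$$\zeta=(g(x,y),\,N^\top(y-\bar x_k)).$$

By (vii) and the inverse function theorem, $y=\Phi(x,\zeta)$ on a neighbourhood of nonrandom size. The map $\Phi$ is twice continuously differentiable, with nonrandom bounds on its first and second derivatives.

In the new coordinates the constraints read $\zeta_i\le0$ or $\zeta_i=0$. The objective is still regular, and the growth condition (ii) holds locally with another constant. By (15), whose proof did not use linearity, all points of small regret lie in this neighbourhood. The rest of the proof of Theorem 2 is local, so it applies with $B_k=0$. It gives (iii), (iv) and regularity of $v_k$.

Property (iii) carries over to the original coordinates because $\Phi$ is Lipschitz. For fixed $h$, the rescaled changes of variables and their inverses converge locally uniformly to invertible affine maps. Hence (iv) carries over as well.

It remains to identify $Q_k$ and $\mathcal C_k$. Let $\Phi''$ be the second derivative of $\Phi$ in the direction corresponding to $\omega=(h,\eta)$. The change of variables adds $\frac12\nabla_yf_k\cdot\Phi''$ to the second order term. Differentiating $g_i(x,\Phi(x,\zeta))=\zeta_i$ twice gives

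$$\nabla_yg_i\cdot\Phi''=-\omega^\top\nabla^2g_i\,\omega.$$

Since $\nabla_yf_k=-\sum_iu_i\nabla_yg_i$, we get (19). Up to a term depending only on $h$, the linear objective $\nabla f_k\cdot\omega$ equals $-\sum_iu_i\nabla g_i\cdot\omega$. On the linearized feasible set this is nonnegative, and by linear independence it attains zero. This gives the stated form of $\mathcal C_k(h)$.

(b) Let $k\ge1$ and suppose that $\pi_{k+1}$ is a quadratic form. Then so is $Q_k$. By strict complementarity, the graph of $\mathcal C_k$ is a subspace. By (ii), $q_k(0,\eta)\ge\alpha^2|\eta|^2$, so $Q_k(0,\cdot)$ is positive definite on $\mathcal C_k(0)$. The minimizer in (14) is therefore a linear function $J_kh$, the function $\pi_k$ is a quadratic form, and

$$q_k(h,\eta)=q_k(0,\eta-J_kh). \tag{22}$$

By induction, $Q_0$ is a quadratic form. Under the assumption on $C$, case (c2) of Theorem 1 applies, so the differential exists.

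The quotients $\eta_s$ in the proof of Theorem 2 converge to the unique minimizer $J_kh$. Thus the Lipschitz map $y_k$ has derivative $J_k$ at $\bar x^{k-1}$. If $\psi_k$ is linear, (10) and (22) give $\Psi_k(h)=\psi_k(h,J_kh)$. Hence all $\psi_k$ are linear, and (9)–(11) yield

$$\psi_0(\eta)=E_G\Bigl\{\sum_{k<\tau}\nabla c_k^G(\bar x^k)\cdot\omega^k+\nabla v_\tau^G(\bar x^{\tau-1})\cdot\omega^{\tau-1}\Bigr\},$$

where $\omega_0=\eta$ and $\omega_k=J_k\omega^{k-1}$. By the chain rule and dominated convergence in (18), this equals $\nabla\hat f(\bar x_0;G)\cdot\eta$. Since $p_0=1$, condition (12) for $k=0$ is (20). Under strict complementarity $\mathcal C_0=\ker P^\top$, and solving the Lagrange equations gives (21). ∎

**Remark 2.** Let $T=0$, and intersect the feasible set with a small closed ball about the local solution studied in [6]. The second order sufficient condition gives (ii), the inequality in (vii) is the usual linear independence condition, and $\hat f=c_0^G$. After a change of signs, (21) and (20) are the differentials of the solution in Theorems 1 and 4 of [6]. No novelty is claimed for $T=0$.

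Differentials of the multipliers are not treated here, but the first-stage Kuhn–Tucker point is stable for every $T$. Indeed, under the assumptions of Theorem 3(a), let $H$ be an admissible distribution with $n_0=\int\kappa\,d|H-F|$ small. Then $f_0^H=f_0+r_0$, where $r_0$ is $Kn_0$-Lipschitz near $\bar x_0$. The multiplier rule for Lipschitz objectives gives

$$\nabla f_0(x_0(H))+\sum_iu_i(H)\nabla g_i(x_0(H))=O(n_0).$$

Theorem 1(a) and linear independence imply $u(H)-u=O(n_0)$. Strict complementarity at the first stage therefore persists, with the same active set.

For simple recourse, all assumptions can be read directly from the data, and $G$ is unrestricted.

**Theorem 4.** *Let the sets $\mathcal X_k$ be fixed nonempty polytopes, and let*

$$\varphi_k=d_k\cdot x_k+\sum_i\beta_{ki}\,(a_{ki}\cdot x^k-z_{k+1,i})^+,$$

*normalized as above, with nonrandom $d_k$, $a_{ki}\ne0$ and $\beta_{ki}>0$. Assume that for each $k$ the $x_k$-parts of the vectors $a_{ki}$ span the space of $x_k$. Assume also that under $F$ each $z_{k+1,i}$ has a conditional density given $z^k$ which, on the interval $a_{ki}\cdot D^k$, is continuous and lies between two positive constants.*

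*Then for every distribution $G$ the differential (3) exists in $L^1(F)$ and is the unique solution of (12), with $q_k$ given by (14).*

**Proof.** We may take $\kappa$ constant, so every distribution is admissible and (i) holds after enlarging $M$. If $\phi_{ki}$ are the conditional densities, then

$$\nabla^2c_k(w)=\sum_i\beta_{ki}\,\phi_{ki}(a_{ki}\cdot w)\,a_{ki}a_{ki}^\top.$$

This matrix is continuous and uniformly bounded, and its $x_k$-block is uniformly positive definite. Thus $c_k$ is regular and (c1) holds, which gives (ii) and (v). Theorem 2 gives (iii) and (iv), and Theorem 1 applies. ∎

**Example 1.** Let $T=1$, $\mathcal X_0=\mathcal X_1=[-2,2]$, $z_1\in[0,1]$, $z_2\in\{0,1\}$, $\varphi_0=0$ and

$$\varphi_1=\tfrac12(x_1-x_0)^2+\tfrac12(1-z_2)x_1^2+\tfrac32z_2(x_1-1)^2.$$

For a distribution $H$ put $\lambda=H(z_2=1\mid z_1)$ and $\vartheta=E_H\{\lambda/(1+\lambda)\}$. The optimality conditions give

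$$x_0=\frac{3\vartheta}{1+\vartheta},\qquad x_1=\frac{x_0+3\lambda}{2+2\lambda}.$$

Under $F$ let $z_1$ be uniform and $z_2=0$. Then $\bar x=0$ and Theorem 3 applies. Under $G$ let $z_2=1$, and let the distribution of $z_1$ consist of a part with density $\rho$ and a singular part of mass $\sigma$. For $H=F_t$ we have $\lambda=t\rho/(1-t+t\rho)$ on the first part and $\lambda=1$ on the second. Hence $\vartheta/t\to1-\sigma/2$, and

$$dx_0=3-\tfrac32\sigma,\qquad dx_1=\tfrac12(dx_0+3\rho).$$

The density $\rho$ can lie outside every $L^r$ with $r>1$, so the space $L^1(F)$ in Theorem 1 cannot be replaced by any of these. Also $m_1(0)=-\frac94p_1\rho^2$ on $\{p_1>0\}$, which is not $\mu$-integrable when $\rho\notin L^2$.

The influence curve of $x_0$ equals $3/2$ at every point $(u,1)$, whereas the uniform mixture of these points gives $dx_0=3$. Linearity in $G$ fails even for two atoms. The point $(u,0)$ gives $dx_0=0$, but the equal mixture of $(u,0)$ and $(u,1)$ gives $dx_0=1$ rather than $3/4$. That point masses must be smoothed to obtain influence functions involving conditional distributions is known in semiparametric statistics [10, 11]. Formula (18) determines the discrepancy for the programs of Theorem 3(b).

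**Example 2.** The constant $L$ in (iii) cannot be allowed to depend on the observations. Let $T=1$, $\mathcal X_0=\mathcal X_1=[-3,3]$, $z_1=a\ge1$, $z_2\in\{0,1\}$ and

$$\varphi_0=\tfrac12x_0^2,\qquad\varphi_1=\tfrac12x_1^2+|x_1/a-x_0|-z_2x_1 .$$

Under $F$ let $z_2=0$ and $E_Fa^2<\infty$. With $\lambda$ as in Example 1, the bounds on $x_1$ are inactive and

$$v_1^H(x)=\max_{|u|\le1}\{-\tfrac12(\lambda-u/a)^2-ux\}.$$

If $\chi$ denotes projection onto $[-1,1]$, the optimal first decision therefore solves

$$x_0=E_H\,\chi(a\lambda-a^2x_0). \tag{23}$$

Here $\bar x=0$, $\kappa$ is constant, and (i) and (c1) hold. Condition (iv) holds with $q_0(\eta)=\frac12(1+E_Fa^2)\eta^2$, and with $q_1=0$ on $\{\eta=ah\}$ and $q_1=+\infty$ elsewhere. Condition (iii) holds with $L=\sqrt2\,a$. To see this, carry out computation (16) on the whole line with $\xi=a(x'-x)$. Then project $y'$ onto $[-3,3]$, which increases neither its regret nor its distance from $y$. If $a$ is essentially bounded, Theorem 1 thus gives a differential for every $G$.

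If $a$ is essentially unbounded, choose a probability density $\rho(a)$ with respect to $F$ such that $E_F\{a\rho\}=\infty$. Under $G$ let $a$ have this density and let $z_2=1$. For $H=F_t$, equation (23) gives

$$(1+E_Fa^2)\,|x_0(F_t)|+t\ge(1-t)\,E_F\min\Bigl\{\frac{at\rho}{1-t+t\rho},\,1\Bigr\}.$$

By Fatou's lemma, $|x_0(F_t)|/t\to\infty$. In this family, the differential therefore exists for every $G$ if and only if $a$ is essentially bounded.
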